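# Sharp Stability and Optimal Estimation of Stretched Brownian Motion via the Bass Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stretched Brownian motion is the canonical martingale between two probability measures $\mu,\nu$ on $\mathbb R^d$ in convex order. In applications the marginals are known only approximately. For $d\ge2$ this is a serious obstacle: the approximations need not be in convex order, and even if they are, their stretched Brownian motions may converge to the wrong martingale.

We show that the gradient flow of the lifted Bass functional, introduced by Backhoff-Veraguas, Pammer and Schachermayer, removes this obstacle. Run on inexact marginals and stopped early, it recovers stretched Brownian motion in an adapted distance for every pair with finite second moments. If the Bass functional has a minimizer, an error $\delta$ in the marginals causes an error $O(\sqrt\delta)$ in the martingale, and the exponent is sharp. If moreover $d\ge5$ and a moment bound holds, $n$ samples give the minimax rate $n^{-1/d}$. For strictly irreducible, compactly supported pairs and $d\ge3$, we prove that $j$ steps of gradient descent, with $m$ samples of $\mu$ and $n$ samples of $\nu$, recover the dynamics with error $O(e^{-\kappa j}+m^{-1/2}+n^{-1/d})$. This is optimal in both $m$ and $n$. No density or regularity of the marginals is assumed.

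## 1 Introduction

### 1.1 Martingale optimization problem

Fix $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ in convex order, $\mu\le_{cx}\nu$. Take $X\sim\mu$ and an independent Brownian motion $W$, and put $\Gamma:=W_1$. In static form, the martingale Benamou–Brenier problem reads
$$P:=\max\{\mathbb E[\Gamma\cdot Y]:\ Y\sim\nu,\ \mathbb E[Y|X]=X\}.\tag{1.1}$$
By [BBHK, Theorem 2.2] it has a unique optimizer $Y^\star$, which is a function of $(X,\Gamma)$. The martingale $M^\star_\tau:=\mathbb E[Y^\star|X,W_\tau]$, $\tau\in[0,1]$, is the *stretched Brownian motion* from $\mu$ to $\nu$.

For $d\ge2$ this problem is ill-posed. Beiglböck, Hasenbichler and Pammer [BHP, Theorem 1.5] construct compactly supported pairs in convex order which converge in total variation, while their stretched Brownian motions converge to a non-optimal martingale. An exact solver applied to inexact marginals can therefore fail. We ask whether $M^\star$ can nevertheless be recovered from such data, and how accurately.

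### 1.2 The Bass functional and its gradient flow

We write $\|\cdot\|$ for the $L^2$-norm of a random variable, and $\|\rho\|^2:=\int|x|^2d\rho$ for a measure. The centred Gaussian law with covariance $\ell I_d$ and its density are both denoted by $\gamma_\ell$, and $\gamma:=\gamma_1$. Let $\operatorname{MCov}(\rho,\rho')$ be the maximum of $\mathbb E[S\cdot S']$ over $S\sim\rho$, $S'\sim\rho'$. The *Bass functional* on $\mathcal P_2(\mathbb R^d)$ and its *lift* to $L^2(\sigma(X);\mathbb R^d)$ are
$$\mathcal V(\alpha):=\operatorname{MCov}(\alpha*\gamma,\nu)-\operatorname{MCov}(\alpha,\mu),\qquad V(Z):=\operatorname{MCov}(\mathscr L(Z+\Gamma),\nu)-\mathbb E[Z\cdot X].$$

The *potential* of $Z$ is the convex function $v:\mathbb R^d\to\mathbb R$ with $v(0)=0$ and $\nabla v(Z+\Gamma)\sim\nu$. It defines the Bass martingale $M^Z_\tau:=\mathbb E[\nabla v(Z+\Gamma)|X,W_\tau]$. We rely on two known facts.

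* If $\mu\le_{cx}\nu$, then $P=\inf\mathcal V$ [BST, Theorem 1.5].
* For any $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, the lift is convex and Fréchet differentiable, with $DV(Z)=\nabla v*\gamma(Z)-X$ [BPS, Lemma 2.1].

Hence the *Bass gradient flow* $\frac{d}{dt}Z_t=-DV(Z_t)$ of [BPS] exists and is unique, whether or not the marginals are in convex order [Bre, Theorem 3.1].

We also record a simple observation. If $A\sim\alpha$ is optimally coupled with $X$, independently of $\Gamma$, then $Z:=\mathbb E[A|X]$ satisfies
$$\|Z\|\le\|\alpha\|,\qquad \mathcal V(\mathscr L(Z))\le V(Z)\le\mathcal V(\alpha),\tag{1.2}$$
because $\mathbb E[(A-Z)\cdot\nabla v(Z+\Gamma)]=0$.

### 1.3 Distances between martingales and between marginals

All martingales below have the form $M_\tau=\mathbb E[F(S,\Gamma)|S,W_\tau]$, with $S$ independent of $W$.

**Definition 1.1.** For two such martingales let
$$\mathsf d(M,M'):=\inf\mathbb E|F(S,\Gamma)-F'(S',\Gamma)|,$$
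where the infimum runs over the couplings of $S$ and $S'$ which are independent of $W$.

These couplings are bicausal, so $\mathsf d$ dominates the adapted Wasserstein distance with cost $|M_1-M_1'|$. By Jensen's inequality it also controls the $L^1$-distance at every stopping time.

**Definition 1.2.** For $\rho,\rho'\in\mathcal P_2(\mathbb R^d)$ let
$$\mathcal W_{cx}(\rho,\rho'):=\sup\big\{|\operatorname{MCov}(\xi,\rho)-\operatorname{MCov}(\xi,\rho')|:\ \xi\in\mathcal P_2(\mathbb R^d),\ \|\xi\|\le1\big\}.$$

This is a symmetrized form of the barycentric transport distance of [GRST, GJ]. By the Cauchy–Schwarz inequality $\mathcal W_{cx}\le\mathcal W_2$, so our stability estimates also hold for $\mathcal W_2$.

### 1.4 Main results

Objects built from data $(\hat\mu,\hat\nu)$ carry a hat. The true pair enters through
$$\omega(t):=\inf_{\alpha\in\mathcal P_2(\mathbb R^d)}\Big\{\mathcal V(\alpha)-P+\frac{\|\alpha\|^2+d}{t}\Big\}.$$
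We always have $\omega(t)\to0$ as $t\to\infty$. If $\mathcal V$ has a minimizer $\alpha$, then $\omega(t)\le(\|\alpha\|^2+d)/t$. This is the case under the assumptions of [BPS], for Gaussian pairs whose covariances differ by a positive definite matrix, and for the marginals of independent geometric Brownian motions.

Our first main result needs no assumption beyond second moments.

**Theorem 1.3.** *Let $\mu\le_{cx}\nu$, and let $\hat\mu,\hat\nu\in\mathcal P_2(\mathbb R^d)$ satisfy $\mathcal W_{cx}(\mu,\hat\mu)\le\delta$ and $\mathcal W_{cx}(\nu,\hat\nu)\le\delta$. Put $\Lambda:=10\sqrt d\,(\|\nu\|+\delta)$.*

*(i) The gradient flow $(Z_t)$ of $\hat V$ started at $0$ satisfies, for all $t>0$,*
$$\mathsf d(\hat M^{Z_t},M^\star)\le\delta+\sqrt{\Lambda\,\big(\omega(t)+11\,t\delta^2\big)}.$$
*Thus the error vanishes if $t\to\infty$ and $t\delta^2\to0$. If $\mathcal V$ has a minimizer, the error at $t=1/\delta$ is $O(\sqrt\delta)$.*

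*(ii) If also $\hat\mu\le_{cx}\hat\nu$, and $\alpha,\hat\alpha$ minimize $\mathcal V,\hat{\mathcal V}$, then*
$$\mathsf d(\hat M^\star,M^\star)\le\delta+\sqrt{2\Lambda\,\big(\|\alpha\|+\|\hat\alpha\|+\sqrt d\big)\,\delta}.$$

For empirical marginals the flow is an ordinary differential equation for finitely many particles. Let $\mathcal C(a,q)$ be the class of pairs in convex order for which $\int|y|^qd\nu\le a^q$ and $\mathcal V$ has a minimizer with $\|\alpha\|\le a$.

**Theorem 1.4.** *Let $\mu\le_{cx}\nu$ and $\int|y|^qd\nu\le a^q$ with $q>2$. Let $0<s\le\frac2d$ and $s<\frac12-\frac1q$. Let $\hat\mu,\hat\nu$ be the empirical measures of $n$ i.i.d. samples of $\mu$ and of $\nu$. Then the flow of $\hat V$, started at $0$ and stopped at $t=n^s$, satisfies*
$$\mathbb E\,\mathsf d(\hat M^{Z_t},M^\star)\le C(d,q,s,a)\sqrt{\omega(n^s)}.$$
*In particular, if $d\ge5$ and $q>2d/(d-4)$, the choice $s=2/d$ gives an error of at most $Cn^{-1/d}$, uniformly on $\mathcal C(a,q)$.*

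So the whole martingale can be estimated at the rate at which one marginal can be estimated in $\mathcal W_1$.

In the setting of [BPS] no early stopping is needed, and the two marginals play very different roles. Recall that a pair is *irreducible* if any two sets, charged respectively by the first and the second marginal, are joined with positive probability by some martingale coupling.

**Assumption (A).** The pair $\mu_0\le_{cx}\nu_0$ is irreducible, $\nu_0$ has compact support, and $\operatorname{supp}\mu_0$ lies in the interior $I$ of the convex hull of $\operatorname{supp}\nu_0$.

We take the common barycenter to be $0$. Fix a compact convex set $K\subset I$ with $\operatorname{supp}\mu_0\subset\operatorname{int}K$, and a closed centred ball $B_L\supset\operatorname{supp}\nu_0$. Let $\mathcal N(r,L)$ consist of the pairs $(\mu,\nu)$ with equal barycenters and
$$\operatorname{supp}\mu\subset K,\qquad\operatorname{supp}\nu\subset B_L,\qquad\mathcal W_1(\mu,\mu_0)+\mathcal W_1(\nu,\nu_0)\le r.$$

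A Lipschitz potential $v$ determines a martingale from each starting point $x$. Let $z_v(x)$ solve $\nabla v*\gamma(z)=x$, and put $F_v(x,\Gamma):=\nabla v(z_v(x)+\Gamma)$. If there is no unique solution, put $F_v(x,\Gamma):=x$. We compare dynamics uniformly in the starting point:
$$\mathsf d_K(v,v'):=\sup_{x\in K}\mathbb E|F_v(x,\Gamma)-F_{v'}(x,\Gamma)|.$$
Finally, $\|\mu-\mu'\|_{-k}$ is the supremum of $\int f\,d(\mu-\mu')$ over all $f$ whose partial derivatives of orders $0,\dots,k$ are bounded by $1$.

**Theorem 1.5.** *Under Assumption (A) there are $r,\kappa>0$ such that the following holds, with constants uniform on $\mathcal N(r,L)$. Each $(\mu,\nu)\in\mathcal N(r,L)$ is in convex order, and $V$ has exactly one bounded centred minimizer. Its potential $v$ satisfies $Y^\star=F_v(X,\Gamma)$. Moreover:*

*(i) If $v'$ corresponds to $(\mu',\nu')\in\mathcal N(r,L)$, then for every $k\ge1$*
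$$\mathsf d_K(v,v')\le C_k\big(\|\mu-\mu'\|_{-k}+\mathcal W_{cx}(\nu,\nu')^{1/2}\big).$$

*(ii) Let $\hat\mu$ be the empirical measure of $m$ i.i.d. samples of $\mu$. Let $\hat\nu$ be that of $n$ i.i.d. samples of $\nu$, translated to the barycenter of $\hat\mu$. Put $Z_0=0$ and $Z_{j+1}=Z_j-\frac1{3L}D\hat V(Z_j)$. Then the potential $\hat v_j$ of $Z_j$ satisfies*
$$\mathbb E\,\mathsf d_K(\hat v_j,v)\le C\big(e^{-\kappa j}+m^{-1/2}+n^{-\sigma}\big),$$
*where $\sigma=1/d$ if $d\ge3$, and $\sigma$ is any fixed number in $(0,\frac12)$ if $d\le2$.*

Our last result shows that these rates cannot be improved.

**Theorem 1.6.** *(i) Let $d\ge2$. There are a pair $(\delta_0,\nu_0)$ satisfying (A) and uniformly compactly supported centred laws $\nu^\pm_\varepsilon\to\nu_0$, whose stretched Brownian motions $M^\pm$ from $\delta_0$ satisfy, for small $\varepsilon$,*
$$\mathcal W_\infty(\nu_\varepsilon^+,\nu_\varepsilon^-)\le C\varepsilon^2,\qquad\mathcal W_1\big(\mathscr L(M^+_{1/2},M^+_1),\mathscr L(M^-_{1/2},M^-_1)\big)\ge c\,\varepsilon .$$
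*Hence the exponent $\frac12$ in Theorems 1.3 and 1.5(i) is optimal.*

*(ii) Every estimator based on independent samples of the marginals has worst-case expected error at least $cn^{-1/d}$ on $\mathcal C(a,q)$, $a>0$, for the loss $\mathsf d$. On $\mathcal N(r,L)$, for the loss $\mathsf d_K$, the corresponding lower bound is $c(m^{-1/2}+n^{-1/d})$.*

We do not claim optimality of Theorem 1.4 for $d\le4$. For empirical data each evaluation of the gradient is a semi-discrete transport problem, whose cost we do not analyse.

### 1.5 Related literature

Problem (1.1) and its Bass structure are studied in [BBHK, BBST], and fixed-point algorithms in [CHL, AMP]. The paper [BPS] proves convergence of the flow under (A), with an exponential rate for $d=1$ under density bounds. Ercan [Er, Theorem 18.9] obtains the exponential rate in every dimension, through strong convexity on bounded sets. These results concern exact marginals. Lemma 4.4 below is a version of this strong convexity that is uniform in the marginals.

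Martingale transport is stable on the line [BP, Wi] and unstable in higher dimensions [BJ, BHP]. The closest results to ours are [BHP, Proposition 2.6] and [Er, Corollary 1.11]. They prove continuity of stretched Brownian motion, without a rate, when $\mu$ is compactly supported and satisfies an interior condition like (A). Sampled marginals have been handled by projection [ACJ] and by relaxing the martingale constraint [GO]. To our knowledge, for $d\ge2$ no modulus of stability in the marginals and no sampling rate was known for stretched Brownian motion.

Several of our tools come from elsewhere.

* Early stopping is analysed as for inverse scale space methods [BRH].
* In classical transport the duality gap is known to control the distance to the optimal map; see [LN] for regular potentials. Without regularity one can use that the Hessian of a convex function has controlled mass; see [DM, Me], and [Fo, WW] for recent related estimates. Lemma 2.1 and Section 4.1 are Gaussian versions of this principle, which we do not claim as new.
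* The use of the entropy of convex functions in empirical transport follows [CRLVP].

## 2 Quadratic growth of the lifted Bass functional

For a convex $w:\mathbb R^d\to\mathbb R$ with conjugate $w^*$, consider the nonnegative quantities
$$G_w(\zeta,y):=w(\zeta)+w^*(y)-\zeta\cdot y,\qquad D_w(\zeta',\zeta):=w(\zeta')-w(\zeta)-\nabla w(\zeta)\cdot(\zeta'-\zeta).$$
The inequality $G_w(\zeta',y)\ge0$ can be rewritten as
$$(\zeta'-\zeta)\cdot(y-\nabla w(\zeta))\le G_w(\zeta,y)+D_w(\zeta',\zeta).\tag{2.1}$$

**Lemma 2.1.** *Let $Z\in L^2$ be independent of $\Gamma$, let $\zeta=Z+\Gamma$, and suppose $Y:=\nabla w(\zeta)\in L^2$. For any $\tilde Y\in L^2$ put $A:=\mathbb E[\Gamma\cdot(Y+\tilde Y)]$. If $\mathbb E\,G_w(\zeta,\tilde Y)\le g$, then*
$$\big(\mathbb E|Y-\tilde Y|\big)^2\le\tfrac\pi2\,g\,(2A+g).$$

*Proof.* Let $\Gamma'\sim\gamma$ be independent of everything else. Let $c^2+s^2=1$ and $\zeta':=Z+c\Gamma+s\Gamma'$, so that $\zeta'\sim\zeta$. The variable $w(\zeta)$ is integrable, since it lies between an affine function of $\zeta$ and $w(0)+\zeta\cdot Y$. Therefore
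$$\mathbb E\,D_w(\zeta',\zeta)=(1-c)\,\mathbb E[\Gamma\cdot Y].$$

Write $\tilde Y-Y=|\tilde Y-Y|\,e$ with a random unit vector $e$. Integrate (2.1), with $y=\tilde Y$, over the event $\{\Gamma'\cdot e>0\}$. Since $D_w\ge0$, this gives
$$\frac s{\sqrt{2\pi}}\,\mathbb E|\tilde Y-Y|-\frac{1-c}2\,\mathbb E[\Gamma\cdot(\tilde Y-Y)]\le\frac g2+(1-c)\,\mathbb E[\Gamma\cdot Y].$$
With $b:=\sqrt{2/\pi}\;\mathbb E|\tilde Y-Y|$, this reads $sb+cA\le A+g$. Maximizing over $(c,s)$ yields $b^2+A^2\le(A+g)^2$. ∎

*Remark 2.2.* Apply the lemma along a minimizing sequence of $V$, first with $\tilde Y=Y^\star$ and then with any competitor $\tilde Y$ in (1.1). One obtains
$$\big(\mathbb E|\tilde Y-Y^\star|\big)^2\le2\pi P\,\big(P-\mathbb E[\Gamma\cdot\tilde Y]\big)$$
for every pair in convex order. An $L^2$-version for uniformly log-concave $\nu$ is [Er, (1.19)].

**Lemma 2.3.** *Let $\mathcal W_{cx}(\rho,\rho')\le\delta$ with $\delta>0$.*

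*(i) There is a coupling $S\sim\rho$, $S'\sim\rho'$ with $\|\mathbb E[S'|S]-S\|\le\delta$.*

*(ii) Let $\zeta$ be as in Lemma 2.1, and let $v$ be convex with $\nabla v(\zeta)\sim\rho'$. Put $\lambda=\delta/\|\zeta\|$ and $w=v+\frac\lambda2|\cdot|^2$. Then*
$$\mathbb E\,w(\zeta)+\int w^*d\rho\le\operatorname{MCov}(\mathscr L(\zeta),\rho')+\delta\|\zeta\|.$$

*Proof.* (i) The functions $\mathbb E[S'|S=\cdot\,]$ form a convex subset of $L^2(\rho;\mathbb R^d)$. It is closed because the set of couplings is compact. Its support function is $\xi\mapsto\operatorname{MCov}(\xi_\#\rho,\rho')$. So its distance from the identity map equals
$$\sup_{\|\xi\|\le1}\big\{\mathbb E[\xi(S)\cdot S]-\operatorname{MCov}(\xi_\#\rho,\rho')\big\}\le\delta.$$

(ii) We have $w^*(y)\le v^*(y')+|y-y'|^2/(2\lambda)$ for all $y,y'$. Take $y=S$ and $y'=\mathbb E[S'|S]$. Jensen's inequality gives $\int w^*d\rho\le\int v^*d\rho'+\delta^2/(2\lambda)$. Now use $\mathbb E\,v(\zeta)+\int v^*d\rho'=\operatorname{MCov}(\mathscr L(\zeta),\rho')$ and the choice of $\lambda$. ∎

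The next estimate evaluates the functional of the *data*, but measures the distance to the *true* optimizer.

**Proposition 2.4.** *In the setting of Theorem 1.3, let $Z\in L^2(\sigma(\hat X);\mathbb R^d)$ and*
$$g:=\hat V(Z)-P+\delta\,(2\|Z\|+\sqrt d).$$
*Then $g\ge0$ and $\mathsf d(\hat M^Z,M^\star)\le\delta+\sqrt{\Lambda g}$.*

*Proof.* We may assume $\delta>0$. By Lemma 2.3(i), couple $X$ and $\hat X$, independently of $W$, so that $\|\mathbb E[X|\hat X]-\hat X\|\le\delta$. Put $\zeta=Z+\Gamma$. Since $\mathbb E[Y^\star|X,\hat X]=X$,
$$\mathbb E[\zeta\cdot Y^\star]=P+\mathbb E[Z\cdot X]\ge P+\mathbb E[Z\cdot\hat X]-\delta\|Z\|.$$
Let $\hat v$ be the potential of $Z$, and let $w$ be given by Lemma 2.3(ii) with $(\rho,\rho')=(\nu,\hat\nu)$. That lemma and the last display give $0\le\mathbb E\,G_w(\zeta,Y^\star)\le g$.

The variable $Y=\nabla w(\zeta)$ satisfies $\|Y-\nabla\hat v(\zeta)\|=\delta$. Also $\|\hat\nu\|\le\|\nu\|+\delta$, because $\|\rho\|=\sup_{\|\xi\|\le1}\operatorname{MCov}(\xi,\rho)$. Put $B:=2\sqrt d\,(\|\nu\|+\delta)$. Then both $\mathbb E[\Gamma\cdot(Y+Y^\star)]$ and $\mathbb E|Y-Y^\star|$ are at most $B$.

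If $g\le B$, Lemma 2.1 gives $(\mathbb E|Y-Y^\star|)^2\le\frac{3\pi}2Bg\le\Lambda g$. If $g>B$, the same bound is trivial. The triangle inequality finishes the proof. ∎

Taking exact data, we see in particular that $M^Z=M^\star$ whenever $Z$ minimizes $V$.

## 3 The gradient flow with inexact marginals

### 3.1 Early stopping

*Proof of Theorem 1.3.* Fix $\alpha\in\mathcal P_2(\mathbb R^d)$ and put $a=\|\alpha\|$. By Definition 1.2,
$$\hat{\mathcal V}(\alpha)\le\mathcal V(\alpha)+\delta(2a+\sqrt d).\tag{3.1}$$

(i) By (1.2) there is $Z$ with $\|Z\|\le a$ and $\hat V(Z)\le\hat{\mathcal V}(\alpha)$. Convexity gives $\frac d{dt}\frac12\|Z_t-Z\|^2\le\hat V(Z)-\hat V(Z_t)$. Since $\hat V(Z_t)$ is nonincreasing and $Z_0=0$, integration yields
$$\hat V(Z_t)\le\hat V(Z)+\frac{a^2-\|Z_t-Z\|^2}{2t}.$$
Moreover $2\delta\|Z_t\|\le2\delta a+\frac1{2t}\|Z_t-Z\|^2+2t\delta^2$. Hence the number $g$ attached to $Z_t$ in Proposition 2.4 satisfies
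$$g\le\mathcal V(\alpha)-P+\frac{a^2}{2t}+4\delta a+2\delta\sqrt d+2t\delta^2\le\mathcal V(\alpha)-P+\frac{a^2+d}t+11\,t\delta^2 .$$
Take the infimum over $\alpha$.

(ii) By (1.2), $\hat V$ has a minimizer $Z$ with $\|Z\|\le\|\hat\alpha\|$, and $\hat M^Z=\hat M^\star$. As $\hat V(Z)\le\hat{\mathcal V}(\alpha)$ and $\mathcal V(\alpha)=P$, (3.1) gives $g\le2\delta(\|\alpha\|+\|\hat\alpha\|+\sqrt d)$. ∎

### 3.2 Empirical marginals

Inserting the Wasserstein rate $\delta=n^{-1/d}$ into Theorem 1.3 would lose half of the exponent. This is why we work with $\mathcal W_{cx}$.

**Lemma 3.1.** *Let $q,s,a$ be as in Theorem 1.4, and let $\int|y|^qd\rho\le a^q$. The empirical measure $\rho_n$ of $n$ i.i.d. samples satisfies $\mathbb E\,\mathcal W_{cx}(\rho,\rho_n)\le Cn^{-s}$.*

*Proof.* Put $\bar\rho=\rho+\rho_n$. Let $\Sigma$ be the supremum of $|\int f\,d(\rho-\rho_n)|$ over all convex $f$ with Lipschitz gradient and $\int|\nabla f|^2d\bar\rho\le1$.

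*Step 1: $\mathcal W_{cx}(\rho,\rho_n)\le2\Sigma$.* Let $\psi$ be proper, convex and lower semicontinuous. Its Moreau envelope $\psi_\lambda:=(\psi^*+\frac\lambda2|\cdot|^2)^*$ has a $\frac1\lambda$-Lipschitz gradient, and
$$\psi_{2\lambda}+\tfrac\lambda4|\nabla\psi_\lambda|^2\le\psi_\lambda\le\psi-\tfrac\lambda4|\nabla\psi_\lambda|^2.$$
To see this, let $p=\nabla\psi_\lambda(y)$. The first inequality follows from $\psi_{2\lambda}(y)\le\psi_\lambda(y-\frac\lambda2p)+\frac\lambda8|p|^2$ and the Lipschitz bound. The second follows from $\psi_\lambda(y)=\psi(y-\lambda p)+\frac\lambda2|p|^2$ and $p\in\partial\psi(y-\lambda p)$.

With $b^2=\int|\nabla\psi_\lambda|^2d\bar\rho$ we obtain
$$\int\psi_{2\lambda}\,d\rho-\int\psi\,d\rho_n\le\Sigma b-\tfrac\lambda4b^2\le\Sigma^2/\lambda .$$
The same holds with $\rho$ and $\rho_n$ interchanged. For $\|\xi\|\le1$ we have $\int\psi_{2\lambda}^*d\xi\le\int\psi^*d\xi+\lambda$. Kantorovich duality now gives $\mathcal W_{cx}(\rho,\rho_n)\le\lambda+\Sigma^2/\lambda$ for all $\lambda>0$.

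*Step 2: decomposition.* Let $f$ be admissible for $\Sigma$. By Markov's inequality there is $y_0$ with $|y_0|\le2a$ and $|\nabla f(y_0)|\le2$. Normalize $f(y_0)=0$. For $k\ge1$ put
$$f_k(y):=\inf_{y'}\{f(y')+2^k|y-y'|\}.$$
These functions are convex and $2^k$-Lipschitz. They increase to $f$, and $f_k=f$ on $\{|\nabla f|\le2^k\}$. Set $f_0:=0$.

Let $A_0=B_1$ and $A_j=B_{2^j}\setminus B_{2^{j-1}}$ for $j\ge1$. Then
$$f=\sum_{j\ge0,\,k\ge1}2^{j+k}h_{jk},\qquad h_{jk}:=2^{-j-k}(f_k-f_{k-1})\mathbf 1_{A_j}.$$
Fix $j,k$ and write $h=h_{jk}$. Then $|h|\le C$, and by Chebyshev's inequality
$$\rho(h\ne0)\le p:=\min\{4^{2-k},\rho(A_j)\},\qquad\bar\rho(h\ne0)\le\bar p:=\min\{4^{2-k},\bar\rho(A_j)\}.$$
Note that $\mathbb E\bar p\le2p$.

*Step 3: chaining.* By Bronshtein's theorem [Bro], uniformly bounded and uniformly Lipschitz convex functions on a cube have $\eta$-nets in the supremum norm of cardinality $\exp(C\eta^{-d/2})$. After rescaling by $2^j$, and since $d/2\le1/s$, the possible functions $h$ have deterministic $2^{-i}$-nets of cardinality at most $\exp(C2^{i/s})$.

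Set each function of the $i$-th net to zero wherever its modulus is at most $2^{-i}$. This produces approximations $h^i$ with
$$|h-h^i|\le C2^{-i}\mathbf 1_{\{h\ne0\}},$$
where $h^0:=0$. The increments $h^i-h^{i-1}$ belong to a deterministic family of at most $\exp(C2^{i/s})$ functions. Each is bounded by $C2^{-i}$ and vanishes outside a set of $\rho$-measure at most $p$.

Let $J\ge0$ be the largest integer with $2^{J/s}\le\max\{np,1\}$. Bernstein's inequality and a union bound give
$$\mathbb E\sup_h\Big|\int h\,d(\rho-\rho_n)\Big|\le C2^{-J}\mathbb E\bar p+C\sum_{i=1}^J2^{-i}\Big(\sqrt{\frac{p\,2^{i/s}}n}+\frac{2^{i/s}}n\Big)\le C2^{-J}p\le Cn^{-s}p^{1-s}.$$
Here the sum is dominated by its last term because $s<\frac12$.

Finally, write $1-s=s_1+s_2$ with $s_1>\frac12$ and $s_2>\frac1q$. Then $p^{1-s}\le C4^{-ks_1}2^{-jqs_2}$, so $\sum_{j,k}2^{j+k}p^{1-s}\le C$. Hence $\mathbb E\Sigma\le Cn^{-s}$. ∎

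*Proof of Theorem 1.4.* Let $\delta$ be the larger of $\mathcal W_{cx}(\mu,\hat\mu)$ and $\mathcal W_{cx}(\nu,\hat\nu)$. By convex order $\mu$ also satisfies the moment bound, so $\mathbb E\delta\le C/t$.

If $\delta\le1$, Theorem 1.3(i) bounds the error by $C(\sqrt{\omega(t)}+\sqrt t\,\delta)$. If $\delta>1$, the error is at most $\|\nu\|+\|\hat\nu\|\le C\delta$. Take expectations and use $1/t\le\omega(t)$. ∎

## 4 The strictly irreducible case

Fix $\sigma$ as in Theorem 1.5 and $\ell\in(\frac1{1-\sigma},2)$. We measure vector fields in the norm
$$\|F\|_\circ:=\int|F|\,d\gamma_\ell.$$
Since $\ell>1$, the density $\gamma(\zeta-z)$ and each of its derivatives is bounded by $C\gamma_\ell(\zeta)$, uniformly for $z$ in a bounded set. We use this without further comment.

### 4.1 Auxiliary results on Brenier maps

In this subsection $\beta,\beta'$ denote measures $\alpha*\gamma$ with $\operatorname{supp}\alpha\subset B_R$, as well as their densities. Targets are supported in $B_L$, and $T_{\beta,\nu}$ is the Brenier map from $\beta$ to $\nu$. Constants depend only on $d,L,R,\sigma,\ell$. We have
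$$c\,e^{-R|\zeta|}\gamma(\zeta)\le\beta(\zeta)\le e^{R|\zeta|}\gamma(\zeta),\qquad|\nabla\log\beta(\zeta)|\le|\zeta|+R.\tag{4.1}$$

Let $Q$ range over the unit cubes of the standard grid, and let $|Q|$ be the distance from $Q$ to the origin. Put $O_v(\zeta,t):=\max_{|e|\le t}D_v(\zeta+e,\zeta)$. For convex $L$-Lipschitz $v$,
$$\int_QO_v(\zeta,t)\,d\zeta\le2d^2Lt^2\qquad(t\ge0).\tag{4.2}$$
Indeed, $B_t$ lies in the convex hull of the points $\pm t'e_i$, where $t'=\sqrt d\,t$. As $D_v(\cdot,\zeta)$ is convex and nonnegative,
$$O_v(\zeta,t)\le\sum_i\big(v(\zeta+t'e_i)+v(\zeta-t'e_i)-2v(\zeta)\big).$$
The $i$-th term has integral at most $2Lt'^2$ over any line parallel to $e_i$, which proves (4.2).

**Lemma 4.1.** *Let $v,v'$ be convex and $L$-Lipschitz.*

*(i) If $w=v+\frac\lambda2|\cdot|^2$ with $0\le\lambda\le2L$, then*
$$\|\nabla w-\nabla v'\|_\circ^2\le C\int G_w(\zeta,\nabla v'(\zeta))\,\beta(d\zeta).$$

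*(ii) Let $(\bar\zeta,\bar Y)$ be a random pair such that $\bar Y\sim(\nabla v')_\#\beta$ and $\bar\zeta$ has a density $\bar\beta$ with $|\bar\beta-\beta|\le\Delta\,\gamma_\ell$. Then*
$$\|\nabla v-\nabla v'\|_\circ\le C\Big(\Delta+\sqrt{\mathbb E\,G_v(\bar\zeta,\bar Y)}\Big).$$

*Proof.* (i) Call the integral $g$. By (2.1), for every $t\ge0$,
$$t\,|\nabla v'(\zeta)-\nabla w(\zeta)|\le G_w(\zeta,\nabla v'(\zeta))+O_v(\zeta,t)+Lt^2.$$
On $Q$ take $t=t_0\sup_Q(\gamma_\ell/\beta)$, and integrate against $\beta$. By (4.2),
$$t_0\|\nabla w-\nabla v'\|_\circ\le g+Ct_0^2\sum_Q\sup_Q(\gamma_\ell/\beta)^2\,\sup_Q\beta .$$
The sum is bounded, by (4.1) and $\ell<2$. Optimize over $t_0>0$.

(ii) Let $N=\|\nabla v-\nabla v'\|_\circ$ and $\nu'=(\nabla v')_\#\beta$, and let $g$ be as in (i) with $\lambda=0$. We may assume $\bar g:=\mathbb E\,G_v(\bar\zeta,\bar Y)<\infty$. The function $G_{v'}$ is nonnegative and vanishes on the graph of $\nabla v'$. Subtracting it from $G_v$ gives
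$$g=\int(v-v')\,d\beta+\int(v^*-v'^*)\,d\nu',\qquad\bar g\ge\int(v-v')\,d\bar\beta+\int(v^*-v'^*)\,d\nu'.$$
By the Gaussian $L^1$-Poincaré inequality, $\inf_c\|v-v'-c\|_\circ\le CN$. Hence $g\le\bar g+C\Delta N$. Part (i) now gives $N^2\le C(\bar g+\Delta N)$. ∎

**Lemma 4.2.** *Let $\nu_n$ be the empirical measure of $n$ i.i.d. samples of $\nu$. Then*

*(i) $\|T_{\beta,\nu}-T_{\beta',\nu}\|_\circ\le C\sup(|\beta-\beta'|/\gamma_\ell)$;*

*(ii) $\|T_{\beta,\nu}-T_{\beta,\nu'}\|_\circ\le C\,\mathcal W_{cx}(\nu,\nu')^{1/2}$;*

*(iii) $\mathbb E\|T_{\beta,\nu}-T_{\beta,\nu_n}\|_\circ\le Cn^{-\sigma}$.*

*Proof.* (i) Use Lemma 4.1(ii) with $\nabla v=T_{\beta',\nu}$, $\nabla v'=T_{\beta,\nu}$, $\bar\zeta\sim\beta'$ and $\bar Y=\nabla v(\bar\zeta)$.

(ii) Let $\nabla v=T_{\beta,\nu}$, $\nabla v'=T_{\beta,\nu'}$ and $\mathcal W_{cx}(\nu,\nu')\le\delta\le2L$, with $\delta>0$. Take $w$ from Lemma 2.3(ii), with $(\rho,\rho')=(\nu',\nu)$. Then
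$$\int G_w(\zeta,\nabla v'(\zeta))\,d\beta\le\operatorname{MCov}(\beta,\nu)+\delta\|\beta\|-\operatorname{MCov}(\beta,\nu')\le2\delta\|\beta\|.$$
Conclude by Lemma 4.1(i) and $\|\nabla w-\nabla v\|_\circ\le C\delta$.

(iii) We construct a pair $(\bar\zeta,\bar Y)$ by matching inside each cube.

*A matching on the torus.* Let $U_1,\dots,U_N$ be independent and uniform on $\mathbb T^d$. The expected squared $\mathcal W_2$-distance between their empirical measure and the uniform measure is $O(N^{-1})$ for $d=1$, $O(N^{-1}\log N)$ for $d=2$, and $O(N^{-2/d})$ for $d\ge3$ [AKT, Ta, Le]. So it is always at most $CN^{-2\sigma}$.

An optimal coupling yields a point $U$ and an index $J$, each uniform given $(U_i)$, such that $H:=\operatorname{dist}(U,U_J)$ satisfies $\mathbb EH^2\le CN^{-2\sigma}$. Translate $U$ and all $U_i$ by one independent uniform element of $\mathbb T^d$. This preserves these properties and makes $U$ *independent of $H$*.

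*Transfer to the cubes.* Let $\beta_Q$ be $\beta$ conditioned on $Q$. We write $C_Q$ for quantities bounded by $e^{C(1+|Q|)}$. By (4.1), the density $\beta_Q$, its reciprocal and its gradient are bounded by $C_Q$ on $Q$. Hence the Knothe–Rosenblatt map from the uniform law on $[0,1]^d$ to $\beta_Q$ is $C_Q$-Lipschitz. Compose it with the folding $u_i\mapsto2\operatorname{dist}(u_i,\mathbb Z)$. We get a $C_Q$-Lipschitz map $S_Q:\mathbb T^d\to Q$ sending the uniform measure to $\beta_Q$.

Let $\nabla v=T_{\beta,\nu}$. We realize $\nu_n$ as the image under $\nabla v$ of a sample of $\beta$, generated as follows. Draw the multinomial counts $N_Q$. For each occupied cube, independently perform the torus construction with $N=N_Q$, and apply $S_Q$.

Now pick $Q$ with probability $N_Q/n$, and put $\bar\zeta=S_Q(U)$ and $\bar Y=\nabla v(S_Q(U_J))$. Given the sample, $\bar Y\sim\nu_n$ and $\bar\zeta\sim\bar\beta:=\sum_Q\frac{N_Q}n\beta_Q$.

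*The two error terms.* By convexity,
$$G_v(\zeta,\nabla v(\zeta'))\le(\nabla v(\zeta')-\nabla v(\zeta))\cdot(\zeta'-\zeta)\le D_v(2\zeta'-\zeta,\zeta)\le O_v(\zeta,2|\zeta'-\zeta|).$$
The independence of $U$ and $H$, (4.2) and Jensen's inequality therefore give
$$\mathbb E\,G_v(\bar\zeta,\bar Y)\le\sum_QC_Q\frac{\mathbb E[N_Q^{1-2\sigma}]}n\le n^{-2\sigma}\sum_QC_Q\,\beta(Q)^{1-2\sigma}\le Cn^{-2\sigma}.$$
Next,
$$\mathbb E\big|\tfrac{N_Q}n-\beta(Q)\big|\le\min\big\{2\beta(Q),\sqrt{\beta(Q)/n}\big\}\le2n^{-\sigma}\beta(Q)^{1-\sigma}.$$
Since $1-\sigma>1/\ell$, the quantity $\Delta:=\sup(|\bar\beta-\beta|/\gamma_\ell)$ satisfies
$$\mathbb E\Delta\le n^{-\sigma}\sum_QC_Q\,\beta(Q)^{1-\sigma}e^{|Q|^2/(2\ell)}\le Cn^{-\sigma}.$$
Apply Lemma 4.1(ii) conditionally on the sample, and take expectations. ∎

### 4.2 Contraction property of gradient descent

From now on Assumption (A) is in force. Let $h_K(z)=\max_{x\in K}z\cdot x\ge0$, and choose $\theta>0$ with $K+B_{2\theta}\subset I$. The function
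$$e\mapsto\int(e\cdot y-h_K(e)-\theta)_+\,\nu_0(dy)$$
is continuous and positive on the unit sphere. Let $2\eta$ be its minimum. All pairs in this subsection belong to $\mathcal N(\eta,L)$, and constants are uniform on this set. For such pairs,
$$\nu\{y:\ e\cdot y\ge h_K(e)+\theta\}\ge\eta/L\qquad(|e|=1).\tag{4.3}$$

Part (i) of the next lemma is a uniform version of [BPS, Lemma 3.8].

**Lemma 4.3.** *Let $b>0$. Let $v$ be the potential of some $Z$ with $\|Z\|\le b$, and put $u=v*\gamma$. With constants depending on $b$:*

*(i) $z\cdot(\nabla u(z)-x)\ge\theta|z|-C$ for all $z\in\mathbb R^d$ and $x\in K$.*

*(ii) On every ball, the Hessians of $u$ and of $v*\gamma_{1/2}$ are at least $cI_d$, where $c>0$ depends also on the ball.*

*(iii) The map $z_v$ is well defined on $K+B_{\theta/2}$. There it is bounded, together with each of its derivatives.*

*(iv) If $v'$ is another such potential, possibly for another pair, then $\mathsf d_K(v,v')\le C\|\nabla v-\nabla v'\|_\circ$.*

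*Proof.* The function $v$ is $L$-Lipschitz with $v(0)=0$. Hence $v^*\ge0$ and $\int v^*d\nu\le2L\,\mathbb E|Z+\Gamma|$. So each set in (4.3) contains a point $y$ with $v^*(y)\le C$. It follows that
$$u(z)\ge v(z)\ge h_K(z)+\theta|z|-C.\tag{4.4}$$
Since $z\cdot\nabla u(z)\ge u(z)-u(0)$ and $u(0)\le L\sqrt d$, we obtain (i).

The convex $L$-Lipschitz functions with $v(0)=0$ which satisfy (4.4) form a compact set for locally uniform convergence. The Hessians in (ii) are continuous in $(v,z)$. If one of them were degenerate in a direction $e$, the nonnegative measure $\partial_{ee}v$ would vanish. Then $v(te)+v(-te)=0$ for all $t$, contradicting (4.4). This proves (ii).

For $x\in K+B_{\theta/2}$, the function $u(z)-x\cdot z$ is strictly convex and at least $\frac\theta2|z|-C$. So it has a unique minimizer $z_v(x)$, which is bounded. Each derivative of $\nabla u$ is bounded, and (iii) follows from (ii) and the inverse function theorem.

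For (iv), put $N=\|\nabla v-\nabla v'\|_\circ$, $u'=v'*\gamma$, $z=z_v(x)$ and $z'=z_{v'}(x)$. Then $\mathbb E|\nabla v(z'+\Gamma)-\nabla v'(z'+\Gamma)|\le CN$. By (ii),
$$c|z-z'|\le|\nabla u(z')-\nabla u(z)|=|\nabla u(z')-\nabla u'(z')|\le CN.$$
Finally,
$$\mathbb E|\nabla v(z+\Gamma)-\nabla v(z'+\Gamma)|\le|z-z'|\,\sup\operatorname{tr}D^2u\le C|z-z'|.$$
For smooth $v$ this holds because the norm of $D^2v$ is at most its trace. The general case follows by mollification. ∎

**Lemma 4.4.** *For every $R$ there is $\lambda>0$ such that all centred $Z,Z'$ bounded by $R$ satisfy*
$$\langle DV(Z')-DV(Z),Z'-Z\rangle\ge\lambda\|Z'-Z\|^2.$$

*Proof.* Let $v,v'$ be the potentials and $H=Z'-Z$. Both $\nabla v(Z+\Gamma)$ and $\nabla v'(Z'+\Gamma)$ have law $\nu$. Therefore
$$V(Z')-V(Z)-\langle DV(Z),H\rangle=\mathbb E\,G_{v'}\big(Z'+\Gamma,\nabla v(Z+\Gamma)\big)=\mathbb E\int G_{v'}(\zeta+H,\nabla v(\zeta))\,\gamma(\zeta-Z)\,d\zeta.$$
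We have $\gamma(\zeta-Z)\ge c\gamma_{1/2}(\zeta)$. Since $\mathbb EH=0$ and $G_{v'}(\zeta,y)\ge0$, we also have, for fixed $\zeta$ and $y$,
$$\mathbb E\,G_{v'}(\zeta+H,y)\ge\mathbb E\,v'(\zeta+H)-v'(\zeta).$$
So the first display is at least $c\,\mathbb E[v'*\gamma_{1/2}(H)-v'*\gamma_{1/2}(0)]$. By Lemma 4.3(ii) and $\mathbb EH=0$, this is at least $c'\|H\|^2$. Add the same inequality with $Z$ and $Z'$ interchanged. ∎

The next lemma says that the optimal map for one pair is almost stationary for a nearby pair. It is the source of the parametric rate in $m$.

**Lemma 4.5.** *Suppose that $V$ has a minimizer $Z$ bounded by $R$, with potential $v$, and put $\beta=\mathscr L(Z+\Gamma)$. For a second pair $(\mu',\nu')$, with $X'\sim\mu'$ and lift $V'$, put*
$$\varepsilon:=\|\mu-\mu'\|_{-k}+\|T_{\beta,\nu}-T_{\beta,\nu'}\|_\circ,\qquad\tilde Z:=z_v(X').$$
*Let $\tilde v$ be the potential of $\tilde Z$ for the second pair. Then $\|\nabla\tilde v-\nabla v\|_\circ+\|DV'(\tilde Z)\|\le C_{k,R}\,\varepsilon$.*

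*Proof.* Since $DV(Z)=0$, we have $Z=z_v(X)$. The density $\tilde\beta$ of $\tilde Z+\Gamma$ therefore satisfies
$$\tilde\beta(\zeta)-\beta(\zeta)=\int\gamma(\zeta-z_v(x))\,(\mu'-\mu)(dx).$$
Multiply the integrand by a fixed smooth cutoff which equals $1$ on $K$ and is supported in $K+B_{\theta/2}$. By Lemma 4.3(iii), the product has $C^k$-norm at most $C\gamma_\ell(\zeta)$ as a function of $x$.

Thus $|\tilde\beta-\beta|\le C\varepsilon\gamma_\ell$, and Lemma 4.2(i) gives $\|\nabla\tilde v-\nabla v\|_\circ\le C\varepsilon$. The second bound follows because $DV'(\tilde Z)=(\nabla\tilde v-\nabla v)*\gamma(\tilde Z)$ and $\tilde Z$ is bounded. ∎

**Proposition 4.6.** *There are $r,R,\kappa>0$ such that for every pair in $\mathcal N(r,L)$ the functional $V$ has a centred minimizer $Z$ bounded by $R$. Moreover, the iterates $Z_j$ of $\Phi:=\mathrm{id}-\frac1LDV$ from $Z_0=0$ are bounded by $R$ and satisfy $\|Z_j-Z\|\le Re^{-\kappa j}$.*

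*Proof.* By [BPS, Lemma 3.1], the lift for $(\mu_0,\nu_0)$ has a bounded minimizer. Let $v_0$ be its potential and $R_0:=2\max_K|z_{v_0}|>0$. Given $(\mu,\nu)\in\mathcal N(r,L)$ with $r\le\eta$, put
$$\bar Z:=z_{v_0}(X)-\mathbb E\,z_{v_0}(X).$$
Then $|\bar Z|\le R_0$. The gradient $DV$ is invariant under adding constants, and $\mathcal W_{cx}^2\le2L\mathcal W_1$ on $B_L$. So Lemmas 4.5 and 4.2(ii) give $\|DV(\bar Z)\|\le Cr^{1/4}$.

Consider the closed set
$$\mathcal S:=\{Z:\ \mathbb EZ=0,\ |Z|\le R,\ \|Z-\bar Z\|\le R_0\},$$
which contains $0$ and $\bar Z$ if $R\ge R_0$. We choose $R$, and then $r$, so that $\Phi$ is a contraction of $\mathcal S$ into itself. Note that $\Phi$ preserves means, because the barycenters agree.

*The pointwise bound.* We have $|DV|\le2L$. For $\|Z\|\le2R_0$, Lemma 4.3(i) gives
$$|\Phi(Z)|^2\le|Z|^2-\tfrac2L(\theta|Z|-C)+4.$$
So there is $R_1$, independent of $R$, such that $|\Phi(Z)|\le|Z|$ on $\{|Z|\ge R_1\}$. Elsewhere $|\Phi(Z)|\le R_1+2$. Take $R=\max\{R_0,R_1+2\}$.

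*The contraction.* Let $v$ be the potential of $Z$ and $u=v*\gamma$. Then $D^2u\le LI_d$, since $D^2u(z)=\mathbb E[\nabla v(z+\Gamma)\otimes\Gamma]$. Using $(v,v^*)$ as a dual competitor, we get
$$V(Z+H)\le V(Z)+\mathbb E[u(Z+H)-u(Z)-H\cdot X]\le V(Z)+\langle DV(Z),H\rangle+\tfrac L2\|H\|^2 .$$
For a convex function this implies [BC, Theorem 18.15]
$$\|DV(Z')-DV(Z)\|^2\le L\,\langle DV(Z')-DV(Z),Z'-Z\rangle.$$
Take $\lambda=\lambda(R)\le L$ from Lemma 4.4. Expanding the square, we find for $Z,Z'\in\mathcal S$
$$\|\Phi(Z')-\Phi(Z)\|\le\sqrt{1-\lambda/L}\;\|Z'-Z\|\le\big(1-\tfrac\lambda{2L}\big)\|Z'-Z\|.$$

*Invariance.* Choose $r$ so small that $\|DV(\bar Z)\|\le\lambda R_0/2$. Then for $Z\in\mathcal S$,
$$\|\Phi(Z)-\bar Z\|\le\big(1-\tfrac\lambda{2L}\big)R_0+\tfrac1L\|DV(\bar Z)\|\le R_0.$$
Banach's fixed point theorem now gives the claims. ∎

### 4.3 Stability and convergence

*Proof of Theorem 1.5.* Choose $r$ so that Proposition 4.6 holds on $\mathcal N(2r,3L)$. For a pair in this set, the minimizer $Z$ satisfies $\mathbb E[\nabla v(Z+\Gamma)|X]=X$. Hence $\mu\le_{cx}\nu$. Every competitor $Y$ in (1.1) satisfies $\mathbb E[\Gamma\cdot Y]\le V(Z)$, with equality for $\nabla v(Z+\Gamma)$. So $Y^\star=F_v(X,\Gamma)$. Uniqueness among bounded centred minimizers follows from Lemma 4.4.

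Take a second pair in $\mathcal N(2r,3L)$, with centred minimizer $Z'$ and potential $v'$. Let $\varepsilon,\tilde Z,\tilde v$ be as in Lemma 4.5. By Lemma 4.3(iii),
$$|\mathbb E\tilde Z|=\Big|\int z_v\,d(\mu'-\mu)\Big|\le C\varepsilon.$$
Lemmas 4.4 and 4.5, applied to $Z'$ and $\tilde Z-\mathbb E\tilde Z$, then give $\|Z'-\tilde Z\|\le C\varepsilon$.

Consequently the densities of $Z'+\Gamma$ and $\tilde Z+\Gamma$ differ by at most $C\varepsilon\gamma_\ell$. Lemma 4.2(i) yields $\|\nabla v'-\nabla\tilde v\|_\circ\le C\varepsilon$. With Lemmas 4.5 and 4.3(iv) we arrive at
$$\mathsf d_K(v,v')\le C_k\big(\|\mu-\mu'\|_{-k}+\|T_{\beta,\nu}-T_{\beta,\nu'}\|_\circ\big).\tag{4.5}$$
Part (i) follows from Lemma 4.2(ii).

For (ii), suppose first that $(\hat\mu,\hat\nu)\in\mathcal N(2r,3L)$, and let $\hat v$ be the potential of its minimizer. Proposition 4.6 and Lemmas 4.2(i) and 4.3(iv) give $\mathsf d_K(\hat v_j,\hat v)\le Ce^{-\kappa j}$. We bound $\mathsf d_K(v,\hat v)$ by (4.5), with $k>d/2$.

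For the first term, cut off the test functions and expand them in Fourier series on a large cube. This gives
$$\mathbb E\|\mu-\hat\mu\|_{-k}^2\le\frac Cm\sum_{p\in\mathbb Z^d}(1+|p|^2)^{-k}\le\frac Cm .$$
For the second term, let $\chi$ be the difference of the two sample means. Then $T_{\beta,\hat\nu}=T_{\beta,\nu_n}+\chi$ and $\mathbb E|\chi|\le C(m^{-1/2}+n^{-1/2})$. As $\beta$ is deterministic, Lemma 4.2(iii) applies.

It remains to treat the event $(\hat\mu,\hat\nu)\notin\mathcal N(2r,3L)$. Up to an error $r/4$, the distance $\mathcal W_1$ on $B_L$ is a maximum over a fixed finite set of bounded test functions. By Markov's inequality the event therefore has probability at most $C(m^{-1/2}+n^{-1/2})$. On it, $\mathsf d_K(\hat v_j,v)\le4L$. ∎

## 5 Optimality

*Proof of Theorem 1.6(i).* Let $\phi(t)=\sqrt{1+t^2}$. Let $\chi\ge0$ be smooth, even, not identically zero, and supported in $(-1,1)$. For $\varepsilon\le1$ and a small constant $a>0$, put
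$$v^\pm(\zeta)=\phi(\zeta_1)+\varepsilon^2\phi(\zeta_2)\pm a\varepsilon^2\chi(\zeta_1)\,\zeta_2\chi(\zeta_2)\sin\frac{\zeta_1}\varepsilon+(|\zeta_2|-1)_++\sum_{i\ge3}|\zeta_i|.$$
On $[-1,1]^2$, the Hessian of the first three terms satisfies
$$\partial_{11}\ge c-Ca,\qquad\partial_{22}\ge\varepsilon^2(c-Ca),\qquad|\partial_{12}|\le Ca\varepsilon.$$
So for small $a$ the functions $v^\pm$ are convex. They are also even and uniformly Lipschitz.

The laws $\nu_\varepsilon^\pm:=(\nabla v^\pm)_\#\gamma$ are centred. They converge to a law $\nu_0$ with full affine span, so $(\delta_0,\nu_0)$ satisfies (A). The Bass functional of $(\delta_0,\nu^\pm_\varepsilon)$ is minimized by $\delta_0$, and $M_1^\pm=\nabla v^\pm(\Gamma)$.

Let $\iota$ reverse the sign of $\zeta_2$ on the slab $\{|\zeta_2|<1\}$, and be the identity elsewhere. It preserves $\gamma$. The vectors $\nabla v^+(\zeta)$ and $\nabla v^-(\iota\zeta)$ differ only in their second coordinates, and by $O(\varepsilon^2)$. This gives the bound on $\mathcal W_\infty$.

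For the lower bound we use the test function
$$\Psi(x,y):=\varepsilon\,x_2\,\chi(t)\sin(t/\varepsilon),\qquad t=(\phi')^{-1}(y_1),$$
extended by zero for $|y_1|\ge\phi'(1)$. It is Lipschitz on bounded sets, uniformly in $\varepsilon$. At $y=\nabla v^\pm(\zeta)$ we have
$$t=\zeta_1\pm\varepsilon\,b(\zeta)\cos(\zeta_1/\varepsilon)+O(\varepsilon^2),\qquad b(\zeta):=\frac{a\,\chi(\zeta_1)\,\zeta_2\chi(\zeta_2)}{\phi''(\zeta_1)}.$$

The second coordinate of $\nabla v^\pm$ is $\operatorname{sign}(\zeta_2)\mathbf 1_{\{|\zeta_2|>1\}}+O(\varepsilon^2)$. Hence, given $\Gamma=\zeta$, the second coordinate of $M^\pm_{1/2}$ has conditional mean $\psi(\zeta_2)+O(\varepsilon^2)$, with $\psi$ odd and strictly increasing. Averaging over the fast variable $\zeta_1/\varepsilon$, we obtain
$$\varepsilon^{-1}\mathbb E\,\Psi(M^\pm_{1/2},M^\pm_1)\longrightarrow\pm\,\mathbb E\big[\psi(\Gamma_2)\chi(\Gamma_1)J(b(\Gamma))\big],\qquad J(b):=\frac1{2\pi}\int_0^{2\pi}\cos t\,\sin(b\cos t)\,dt.$$
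For $|b|<\pi$ the number $J(b)$ has the sign of $b$. So for small $a$ the expectation on the right is positive, and the claim follows. ∎

*Proof of Theorem 1.6(ii).* It suffices to prove the bounds in $n$ and in $m$ separately. For $\mathcal C(a,q)$ we take $\mu_0=\nu_0=\delta_0$ below. Fix a small centred ball $B$ and a small $\lambda>0$, so that all pairs constructed belong to the class in question.

*The rate in $n$.* Choose points $y_{i,0},y_{i,1}\in B$, $1\le i\le2n$, such that all the points $\pm y_{i,l}$ are $cn^{-1/d}$-separated. For $l\in\{0,1\}^{2n}$ put
$$\nu_l:=(1-\lambda)\nu_0+\frac\lambda{4n}\sum_i\big(\delta_{y_{i,l_i}}+\delta_{-y_{i,l_i}}\big).$$
Then
$$\mathcal W_1(\nu_l,\nu_{l'})\ge cn^{-1-1/d}\,\#\{i:l_i\ne l_i'\}.$$

Let $l$ be uniformly distributed. Reveal, together with the $n$ observations, the summand from which each was drawn. At least $n$ coordinates of $l$ then remain conditionally independent and uniform. Two conditionally independent copies of $l$ thus differ on average in at least $n/2$ coordinates.

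By the triangle inequality, every estimator of $\nu_l$ has average $\mathcal W_1$-error at least $cn^{-1/d}$. An estimator of the martingale, or of the dynamics started from the known law $\mu_0$, yields an estimator of the terminal law with no larger error.

*The rate in $m$.* Fix $\nu=(1-\lambda)\nu_0+\lambda\operatorname{Unif}(B)$ and $e\in B\setminus\{0\}$, where $B\subset K$. For $t\in\{0,\frac14m^{-1/2}\}$ put
$$\mu^t:=(1-\lambda)\mu_0+\lambda\Big(\big(\tfrac12-t\big)\delta_0+\big(\tfrac12+t\big)\frac{\delta_e+\delta_{-e}}2\Big).$$
The $\chi^2$-divergence of $\mu^t$ from $\mu^0$ is at most $4t^2\le\frac1{4m}$. So the laws of the two samples of size $m$ are at total variation distance less than $\frac12$. By Le Cam's two-point lemma it suffices to show that the potentials satisfy $\mathsf d_K(v^t,v^0)\ge ct$.

Let $\pi^t_x$ be the law of $F_{v^t}(x,\Gamma)$. Since $\int\pi^t_x\,\mu^t(dx)=\nu=\int\pi^0_x\,\mu^0(dx)$,
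$$\mathsf d_K(v^t,v^0)\ge\mathcal W_1\Big(\int\pi^0_x\,\mu^t(dx),\int\pi^0_x\,\mu^0(dx)\Big)=\lambda t\,\mathcal W_1\Big(\frac{\pi^0_e+\pi^0_{-e}}2,\pi^0_0\Big).$$

We claim that the last distance is positive. The conjugate of $v^0$ is differentiable almost everywhere on $B$, hence on a set $E$ with $\nu(E)>0$. Its gradient inverts $\nabla v^0$ on $(\nabla v^0)^{-1}(E)$, a set of positive Lebesgue measure. If the distance were zero, then with $z=z_{v^0}$ we would have
$$\gamma(\cdot-z(e))+\gamma(\cdot-z(-e))=2\gamma(\cdot-z(0))$$
almost everywhere on that set, and so everywhere by analyticity. Comparing covariances gives $z(e)=z(-e)$, which contradicts the injectivity of $z$. ∎
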